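# Stochastic Gradient Barker Dynamics: a Short Proof of the Bias Correction and the Breaking-Point

Claude

*Autonomous unpublished manuscript*

**Roadmap**

1. Introduction
2. Analytical Setting
3. The Folding Identity
4. The bias of SGBD: vanilla estimator, corrected estimator, breaking-point
5. Conclusion
6. Appendix: proofs, remarks on the statements

## 1 Introduction

On a large dataset, most of the cost of a gradient-based sampler goes into the gradient. Stochastic gradient MCMC, which began with [9], lowers this cost by using a minibatch estimate, and the resulting noise biases the sampler. In the Barker proposal [4] the gradient only sets the probability $p$ of keeping the sign of a random increment. For its stochastic gradient version (SGBD), introduced in the manuscript [8] and published by Mauri and Zanella [6], the question is therefore how well $p$ can be estimated from a noisy gradient.

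The main result of [8], which is spread over several statements, answers this question in two parts. Below a critical noise level, the *breaking-point*, rescaling the gradient removes the bias (Proposition 6 there). An explicit rescaling, available up to an approximation of that level, leaves a bias under 0.019 (Proposition 4). Above the breaking-point no symmetric estimator is unbiased, and following the sign of the noisy gradient is optimal (Proposition 5 and Corollaries 1–2).

The proof in [8] uses separate arguments for shrinkage, for monotonicity in the scaling, and for optimality. It also uses twice the numerical bound

$$\sup_x\left|(1+e^{-x})^{-1}-\Phi(x/1.702)\right|<0.0095, \tag{1}$$

which is quoted from [1] and goes back to Haley (see [2]). The published version [6] rests on (1) as well. This bound is delicate, since the difference at $x=0.97$ is already $0.00948\ldots$

This note derives both parts from one identity, which writes the expectation of any odd function of the noisy gradient as an integral against a fixed nonnegative weight. The breaking-point can be read off that integral. The identity also makes (1) unnecessary: two tangent lines suffice, and they improve 0.019 to 0.015. All of Propositions 1–6 and Corollaries 1–2 of [8] are recovered without assuming any result from the references. A few of those statements need small corrections, given in section A.2.

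Two ingredients are borrowed. The comparison of the noise density at $x$ and $-x$ is classical and appears in the proofs of Propositions 3 and 5 of [8]. The use of the closed-form Gaussian average of $\Phi$ to approximate a logistic-normal integral is also standard [3, 5, 8]. The contribution here is to make the comparison once for all odd functions, and to use it to control the approximation error too.

## 2 Analytical Setting

SGBD updates coordinates separately, so fix one coordinate, a location $\theta$ and an increment $z$. Let $\delta=\nabla g(\theta)$ be the gradient of the log-target and $\hat\delta=\delta+\eta$ its estimate. The quantity to be estimated is

$$p=p(\delta,z)=\frac1{1+e^{-z\delta}}.$$

Throughout, $\eta$ and $-\eta$ have the same law, and $\Phi,\phi$ denote the standard normal distribution function and density. The conditions on the noise are those of [8].

**Condition 1.** *The noise $\eta$ has an even density that is non-increasing on $(0,\infty)$.*

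**Condition 2.** *The noise $\eta$ is normal with mean $0$ and standard deviation $\tau>0$.*

**Definition 1.** *A symmetric estimator is $h=h(\hat\delta,z)$, where $h$ is measurable, takes values in $[0,1]$, and satisfies $h(v,z)+h(-v,z)=1$ for all $v$.*

The main examples are the *rescaled* estimators $\tilde p_\alpha=p(\alpha\hat\delta,z)$ for $\alpha>0$, the *vanilla* estimator $\hat p=\tilde p_1$, and the *extreme* estimator $\bar p=\tilde p_\infty=\frac12\big(1+\operatorname{sign}(z\hat\delta)\big)$.

If $z\delta=0$, then $p=\frac12$ and all these examples are unbiased. Replacing $(\delta,\eta)$ by $(-\delta,-\eta)$ reflects both $p$ and $\mathbb E h$ about $\frac12$. **From now on, assume $z\delta>0$.** The statements for $z\delta<0$ follow by this reflection.

Put

$$m=z\delta>0,\qquad \xi=z\eta,\qquad X=m+\xi,\qquad T(x)=\tanh(x/2).$$

Then $2p-1=T(m)$. An estimator is symmetric exactly when $2h-1=\psi(X)$ for an odd function $\psi$ with $|\psi|\le1$. The estimator $\tilde p_\alpha$ corresponds to $\psi(x)=T(\alpha x)$, and $\bar p$ to $\psi=\operatorname{sign}$.

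## 3 The Folding Identity

Assume Condition 1 and let $f$ be the density of $\xi$. For $x>0$ define

$$w(x)=f(x-m)-f(x+m).$$

Since $|x-m|<x+m$, we have $w\ge0$ almost everywhere. For bounded odd $\psi$, substituting $x\mapsto-x$ on the negative half of $\int\psi(x)f(x-m)\,dx$ gives

$$\boxed{\;\mathbb E\,\psi(X)=\int_0^\infty\psi(x)\,w(x)\,dx.\;} \tag{2}$$

The total weight is

$$q:=\int_0^\infty w(x)\,dx=\mathbb P(\xi>-m)-\mathbb P(\xi>m)=\mathbb P(|\eta|<|\delta|)\in(0,1]. \tag{3}$$

It is positive because a density satisfying Condition 1 is positive near the origin. Thus $\mathbb E\,\psi(X)$ is $q$ times an average of the values of $\psi$ on the positive half-line.

## 4 The Bias of the Stochastic Gradient Barker Dynamics Algorithm

The three propositions below are proved in the appendix. None of the proofs uses either of the other two propositions.

### 4.1 Vanilla-SGBD

Symmetric noise pulls the vanilla estimator towards $\frac12$. This is Proposition 1 of [8].

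**Proposition 1.** *If $\eta$ is symmetric and not almost surely zero, then $\frac12<\mathbb E\hat p<p$.*

### 4.2 Corrected-SGBD

For Gaussian noise, this pull is close to a rescaling of the true gradient. Let $\kappa=1.702$.

**Proposition 2.** *Under Condition 2, for every $\alpha>0$,*

$$\left|\mathbb E\tilde p_\alpha-p(\beta\delta,z)\right|<0.015,\qquad\text{where }\ \beta=\frac{\alpha\kappa}{\sqrt{\kappa^2+\alpha^2z^2\tau^2}}. \tag{4}$$

*In particular, if $\tau<\kappa/|z|$ and $\alpha=\kappa/\sqrt{\kappa^2-z^2\tau^2}$, then $\beta=1$ and $|\mathbb E\tilde p_\alpha-p|<0.015$.*

The case $\alpha=1$ gives Proposition 2 of [8], and the last sentence gives its Proposition 4, both with a smaller constant.

### 4.3 Breaking-point of SGBD

Whether the bias can be removed exactly depends only on the number $q$ in (3). As in [8], *unbiased* means that $\mathbb Eh=p$ at the given $(\delta,z)$.

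**Proposition 3.** *Assume Condition 1.*

*(a) Every symmetric estimator satisfies*
$$\left|\mathbb Eh-\tfrac12\right|\le\mathbb E\bar p-\tfrac12=\tfrac q2.$$
*Moreover, $\mathbb Eh<\mathbb E\bar p$ unless $\psi=1$ almost everywhere on $\{w>0\}$. If the noise density is strictly decreasing on $(0,\infty)$, this exception means that $h=\bar p$ almost surely.*

*(b) The map $\alpha\mapsto\mathbb E\tilde p_\alpha$ has a strictly positive derivative and sends $(0,\infty)$ onto $(\frac12,\mathbb E\bar p)$.*

*(c) There are three cases.*

- *If $q>2p-1$, exactly one $\alpha\in(0,\infty)$ makes $\tilde p_\alpha$ unbiased.*
- *If $q=2p-1$, then $\bar p=\tilde p_\infty$ is unbiased.*
- *If $q<2p-1$, no symmetric estimator is unbiased. The absolute bias is smallest for $\bar p$, strictly so apart from the exception in (a).*

*Under Condition 2 these cases are, respectively, $\tau<\tau^*$, $\tau=\tau^*$ and $\tau>\tau^*$, where*

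$$\tau^*=\left|\delta/\Phi^{-1}(p)\right|. \tag{5}$$

The number $\tau^*$ is the breaking-point defined by equation (12) of [8]. In the numbering of that paper, part (a) is Proposition 5, part (b) is Proposition 3, and part (c) contains Proposition 6 and Corollaries 1 and 2.

## 5 Conclusion

After centring, the expectation of a symmetric estimator is an integral of a function bounded by one against a nonnegative weight of mass $\mathbb P(|\eta|<|\delta|)$. The breaking-point is the noise level at which this mass equals $|2p-1|$. Nonnegativity of the same weight bounds the bias of the corrected estimator, with numerical evaluations needed at only two points. As in [8], these results concern a single update rather than the invariant distribution. The constant 0.015 is not claimed to be optimal.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 1

By the symmetry of $\xi$ and the addition formula for $\tanh$,

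$$\mathbb E\,T(X)=\mathbb E\,\frac{T(m+\xi)+T(m-\xi)}2=\mathbb E\,\frac{\sinh m}{\cosh m+\cosh\xi}.$$

The last fraction is positive and at most $\sinh m/(\cosh m+1)=T(m)$, with equality only when $\xi=0$. □

#### A.1.2 Proof of Proposition 2

Let $S(x)=2\Phi(x/\kappa)-1$ and $R=T-0.981\,S$. Both functions are odd. We check below that

$$-0.002<R(x)<0.028\qquad\text{for }x\ge0. \tag{6}$$

If $Z$ is standard normal and independent of $\xi$, then

$$\mathbb E\,S(\alpha X)=2\,\mathbb P(\kappa Z-\alpha\xi\le\alpha m)-1=S(\beta m).$$

The terms in $S$ therefore cancel:

$$2\big(\mathbb E\tilde p_\alpha-p(\beta\delta,z)\big)=\mathbb E\,T(\alpha X)-T(\beta m)=\mathbb E\,R(\alpha X)-R(\beta m).$$

By (2) and (3), $\mathbb E\,R(\alpha X)$ is $q\in(0,1]$ times an average of values in $(-0.002,\,0.028)$, so it lies in that interval. So does $R(\beta m)$. Their difference is less than $0.03$ in absolute value, which is (4).

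*Verification of (6).* For $y=x/\kappa\ge0$, put $u=2\Phi(y)-1$ and $t=\tanh(\kappa y/2)$. Regard $t$ as a continuous function of $u\in[0,1]$, whose graph runs from $(0,0)$ to $(1,1)$. Then (6) says that the graph lies strictly between the lines

$$L(u)=0.981u-0.002\qquad\text{and}\qquad U(u)=0.981u+0.028.$$

Its slope $\rho=dt/du$ satisfies

$$\rho=\frac{\kappa(1-t^2)}{4\phi(y)},\qquad\frac{d}{dy}\log\rho=y-\kappa t.$$

Since $\tanh$ is concave on $[0,\infty)$, the ratio $t/y$ decreases, from $\kappa/2>1/\kappa$ to $0$. Hence $y-\kappa t$ changes sign once, and the graph consists of a concave arc followed by a convex arc. Take the tangents at the following two points (values are rounded to the digits shown).

| $y$ | $u$ | $t$ | arc | slope $\rho$ | intercept $t-\rho u$ |
|---|---|---|---|---|---|
| $2/3$ | $0.49501$ | $0.51340$ | concave ($y<\kappa t$) | $0.98090$ | $0.0278$ |
| $2$ | $0.95450$ | $0.93566$ | convex ($y>\kappa t$) | $0.98152$ | $-0.0012$ |

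The concave arc lies below the first tangent, hence strictly below $U$. The convex arc lies above the second tangent, hence strictly above $L$. Their common endpoint is therefore strictly between the two lines.

Since $U(1)>1$, both endpoints of the convex arc are strictly below $U$, and so is the whole arc. Since $L(0)<0$, both endpoints of the concave arc are strictly above $L$, and so is the whole arc. □

#### A.1.3 Proof of Proposition 3

(a) By (2) and (3),

$$2\,\mathbb Eh-1=\int_0^\infty\psi\,w\,dx,\qquad 2\,\mathbb E\bar p-1=\int_0^\infty w\,dx=q.$$

The inequality and its equality case follow from $|\psi|\le1$ and $w\ge0$. A strictly decreasing density gives $w>0$ almost everywhere.

(b) By (2),

$$2\,\mathbb E\tilde p_\alpha-1=\int_0^\infty T(\alpha x)\,w(x)\,dx.$$

By dominated convergence, this tends to $0$ as $\alpha\to0$ and to $q$ as $\alpha\to\infty$. Its derivative is $\int_0^\infty xT'(\alpha x)w(x)\,dx>0$. Differentiation under the integral is allowed because concavity gives $0<xT'(\alpha x)\le T(\alpha x)/\alpha\le1/\alpha$.

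(c) The three cases are $p<\mathbb E\bar p$, $p=\mathbb E\bar p$ and $p>\mathbb E\bar p$. The first is settled by (b), since $p>\frac12$, and the second is immediate. In the third, (a) gives $\mathbb Eh\le\mathbb E\bar p<p$ with the stated strictness. Under Condition 2, $\mathbb E\bar p=\Phi(|\delta|/\tau)$ is strictly decreasing in $\tau$ and equals $p$ at $\tau=\tau^*$. □

### A.2 Miscellaneous

These remarks are not used in the proofs.

#### A.2.1 Corrections to the statements in [8]

The strict inequalities in [8] need the exceptions made above. They fail when $z\delta=0$, its Proposition 1 fails when $\eta=0$, and its Proposition 5 fails for $h=\bar p$. Proposition 3(a) gives the exact equality case of the last of these.

Proposition 6 and Corollary 2 of [8] are printed under Condition 1, but they use the Gaussian threshold (5). They are false for general noise satisfying Condition 1. To see this, take $z=\delta=1$, so that $2p-1\approx0.462$ and $\tau^*\approx1.62$.

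- Uniform noise on $[-2.5,2.5]$ has standard deviation about $1.44<\tau^*$. Here $q=0.4$, so no symmetric estimator is unbiased.
- Laplace noise with scale $1.25$ has standard deviation about $1.77>\tau^*$. Here $q=1-e^{-0.8}\approx0.551$, so some $\tilde p_\alpha$ is unbiased while $\bar p$ is not.

Proposition 3(c) proves both statements for Gaussian noise and gives the correct threshold for every noise law satisfying Condition 1.

#### A.2.2 Two further statements in [6]

The published version extends the bias bound to the range $\kappa/|z|\le\tau<\tau^*$, where the corrected estimator is defined to be $\bar p$. In that range $T(m)<q\le S(m)$. By (6),

$$0<2(\mathbb E\bar p-p)\le S(m)-T(m)=0.019\,S(m)-R(m)<0.021,$$

so the bias is again below 0.015.

It also shows that, for $\tau>4\phi(0)/|z|$, no $[0,1]$-valued estimator is unbiased for all $\delta$ simultaneously. A known analyticity argument (see Stefanski [7]) gives this for every $\tau>0$ and $z\ne0$. For bounded $h$, the function

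$$H(\delta)=\frac1\tau\int_{\mathbb R}h(v,z)\,\phi\!\left(\frac{v-\delta}\tau\right)dv$$

is entire, because the integral converges locally uniformly for complex $\delta$. If $(1+e^{-z\delta})H(\delta)=1$ held for all real $\delta$, it would hold for all complex $\delta$. But the left side vanishes at $\delta=i\pi/z$.
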